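# A Short Proof of Threshold Optimality and Indexability for Lazy Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lazy restless bandit (LRB) has two hidden states, gives noisy feedback when played, and makes $K$ state transitions in a session when not played. Kaza, Meshram, Mehta and Merchant showed that the optimal single-arm policy is of threshold type under each of four conditions, and that the arm is indexable for discount factor $\beta<1/3$. We give a short proof of both results under the single weaker condition $\beta(|\delta|+|\delta|^K)<1$, where $\delta=p_{0,0}-p_{1,0}$. Threshold structure follows by comparing the lengths of three intervals of slopes, and indexability follows from threshold structure by convexity. The proof uses no derivatives, no induction on the horizon and no case distinction on the sign of the correlation.

## I. INTRODUCTION

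### A. Motivation

Consider a transmitter that picks one of several fading links in each session, and learns about that link only through an ACK or a NACK. Kaza *et al.* [1] model the links as the arms of a lazy restless bandit and schedule them by the Whittle-index policy [2]. This rests on two facts about a single arm that earns a subsidy when idle. First, the arm should be played when the probability of its bad state lies below a threshold. Second, the set of beliefs at which idling is optimal grows with the subsidy. Our aim is to obtain these facts with as little calculation as possible.

### B. Structural results for lazy restless bandits

Let $R_0<R_1$ be the rewards and $\rho_0<\rho_1$ the ACK probabilities in the two states. Put $b=\min\{1,(R_1-R_0)/(\rho_1-\rho_0)\}$. The main structural result [1, Theorem 1] gives an optimal threshold policy in each of the following cases.

1. $K$ is large, in the sense that the belief after an idle session is replaced by the stationary probability $q$.
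2. $0<p_{0,0}-p_{1,0}<b/5$.
3. $0<p_{1,0}-p_{0,0}<b/5$.
4. $\beta<b/5$.

Its companion [1, Theorem 2] asserts indexability for $\beta<1/3$. We prove both in full.

## II. LITERATURE OVERVIEW AND CONTRIBUTIONS

When a play reveals the state, the value of playing is affine in the belief. Liu and Zhao [3] combine this with convexity and a comparison at the two extreme beliefs to obtain a threshold. With noisy feedback, the value of playing is only convex.

For noisy feedback, Meshram, Manjunath and Gopalan [4] show that the advantage of playing is monotone in the belief when the correlation is weak. The proof in [1] has the same goal. It differentiates the Bayes updates and carries an explicit Lipschitz constant through value iteration, with a separate stochastic ordering argument for large $K$.

Liu, Weber and Zhang [5] sharpen the derivative method for $K=1$ and $\rho_0=0$. Using inductions for convexity, monotonicity and the Lipschitz bound, they obtain a threshold if $\beta\delta\le 1/(2+\rho_1)$ for $\delta>0$, or if $\beta|\delta|\le 1/(3+2\rho_1)$ for $\delta<0$. The proofs in [1], [4], [5] are the closest to ours that we know. Niño-Mora [6] recently studied the positively correlated model of [5] through partial conservation laws, with one range of thresholds checked numerically.

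Indexability alone is known for general restless bandits when $\beta<1/2$, by a short estimate on the dependence of the value on the subsidy; see [7, Proposition 2] and [5]. That estimate does not give threshold structure. Mate *et al.* [8, Theorem 1] deduce indexability from threshold optimality for arms whose state is revealed by a play. They use the linearity of a policy's value in the subsidy, together with an induction over a finite belief set. We use the same linearity, with the intermediate value theorem in place of the induction.

Two further ingredients are classical: convexity of the value in the belief [9], and the fact that discarding an observation cannot help [10].

### A. Contributions

1. We place the slopes of the two action value functions in scaled copies of one interval, and show that these copies are too short to meet. This replaces the derivative estimates, inductions and sign cases of [1], [5].
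2. The resulting condition covers cases 1)–4) at once, as well as the conditions of [4, Theorem 2] and those of [5] quoted above.
3. We deduce indexability under the same condition. In cases 1)–3), this removes the restriction on $\beta$.

Section III sets up the model and Section IV gives the results. Section V discusses their scope, and Section VI concludes. The Appendix contains the complete proof of every statement that is only sketched in the text.

## III. MODEL DESCRIPTION AND PRELIMINARIES

An arm has a hidden state $i\in\{0,1\}$ and transition matrix $P=[p_{i,j}]$. If it is played in state $i$, it earns $R_i$, returns an ACK with probability $\rho_i$, and independently moves according to $P$. If it is not played, it earns the subsidy $\eta\in\mathbb R$, returns nothing, and moves according to $P^K$. Rewards are unobserved and are discounted by $\beta\in(0,1)$. We assume $\Delta:=R_1-R_0>0$.

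The belief $\pi$ is the probability of state $0$. Write
$$R(\pi)=R_1-\Delta\pi,\qquad \rho(\pi)=\pi\rho_0+(1-\pi)\rho_1,\qquad \gamma(\pi)=p_{1,0}+\delta\pi,$$
where $\delta=p_{0,0}-p_{1,0}$. The next belief after an ACK or a NACK is, respectively,
$$\gamma_1(\pi)=\gamma\!\left(\frac{\pi\rho_0}{\rho(\pi)}\right),\qquad \gamma_0(\pi)=\gamma\!\left(\frac{\pi(1-\rho_0)}{1-\rho(\pi)}\right).$$
Feedback of probability zero is omitted from all formulas. Since $\gamma$ is affine,
$$\rho(\pi)\gamma_1(\pi)+(1-\rho(\pi))\gamma_0(\pi)=\gamma(\pi).\tag{1}$$

The update $\gamma_2$ after an idle session is the $K$-th iterate of $\gamma$, an affine map of slope $\varepsilon=\delta^K$. In the large-$K$ model, both rows of $P^K$ are replaced by $(q,1-q)$, so that $\gamma_2\equiv q$ and $\varepsilon=0$. In either case $|\varepsilon|\le|\delta|\le1$.

A policy $\phi$ maps past actions and feedback to the next action. Let $V_\phi(\pi,\eta)$ be its expected discounted reward from initial belief $\pi$. Let $V$, $V_S$ and $V_{NS}$ be the suprema of $V_\phi$ over all policies, over those that begin by playing, and over those that begin by idling. We suppress $\eta$ when it is fixed.

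The only outside result we need is the basic theorem of discounted dynamic programming [11]. It states that
$$
\begin{aligned}
V_S(\pi)&=R(\pi)+\beta\big[\rho(\pi)V(\gamma_1(\pi))+(1-\rho(\pi))V(\gamma_0(\pi))\big],\\
V_{NS}(\pi)&=\eta+\beta V(\gamma_2(\pi)),\\
V(\pi)&=\max\{V_S(\pi),V_{NS}(\pi)\},
\end{aligned}\tag{2}
$$
and that it is optimal always to take an action attaining the maximum at the current belief. The system (2) is the dynamic program studied in [1].

## IV. SINGLE-ARMED LAZY RESTLESS BANDIT

Let $D=V_S-V_{NS}$ denote the advantage of playing. Our condition is
$$\beta\,(|\delta|+|\varepsilon|)<1.\tag{3}$$

**Lemma 1.** *Each of $V$, $V_S$, $V_{NS}$ is convex and Lipschitz as a function of $\pi$, and convex and continuous as a function of $\eta$.*

*Sketch of proof:* In either variable, each is a supremum of affine functions. See Appendix A.

### A. Slopes of the value functions

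The *slopes* of a function $f$ on $[0,1]$ are the numbers
$$f[x,y]=\frac{f(y)-f(x)}{y-x},\qquad 0\le x<y\le1.$$
Fix $\eta$, and let $I$ be the smallest closed interval containing $0$ and all slopes of $V$. It is bounded by Lemma 1. Define
$$I_S=-\Delta+\beta\delta I,\qquad I_{NS}=\beta\varepsilon I.$$

**Lemma 2.** *All slopes of $V_S$ lie in $I_S$, and all slopes of $V_{NS}$ lie in $I_{NS}$.*

*Sketch of proof:* Feedback never hurts, and it is worthless at $\pi=0$ and $\pi=1$. By convexity, it therefore cannot widen the range of slopes. See Appendix B.

**Lemma 3.** *Under (3), $D$ is strictly decreasing in $\pi$ for every $\eta$.*

*Sketch of proof:* If $I_S$ and $I_{NS}$ met, they would cover $I$, but they are too short to do so. See Appendix C.

### B. Threshold policy and indexability

As in the proof of [1, Theorem 1], the two constant policies count as threshold policies.

**Definition 1.** The optimal policy is of *threshold type* if one action is optimal at all beliefs, or if, for some $\pi_T\in[0,1]$, playing is optimal on $[0,\pi_T]$ and idling is optimal on $[\pi_T,1]$.

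**Theorem 1.** *Under (3), the optimal policy is of threshold type for every subsidy. In particular, this holds in each of cases 1)–4) of Section I-B.*

*Proof:* By Lemmas 1 and 3, $D$ is continuous and strictly decreasing in $\pi$. So either it has constant sign, or it has a unique zero $\pi_T$, with $D>0$ to the left and $D<0$ to the right.

In case 1), $\varepsilon=0$, so the left side of (3) is at most $\beta<1$. In cases 2)–4), it is at most $2\beta|\delta|<2/5$, because $b\le1$. ∎

**Definition 2** ([1], [2])**.** The arm is *indexable* if the set $\mathcal P_\beta(\eta)=\{\pi:D(\pi,\eta)\le0\}$ is nondecreasing in $\eta$, and grows from $\emptyset$ to $[0,1]$ as $\eta$ runs over $\mathbb R$.

**Theorem 2.** *Under (3), the arm is indexable. In particular, it is indexable whenever $\beta<1/2$, and in each of cases 1)–4).*

*Sketch of proof:* If two subsidies have the same threshold, then one policy is optimal at both. By convexity it is optimal between them, so the threshold cannot leave a point and later return to it. See Appendix D.

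## V. EXAMPLES AND DISCUSSION

### A. Range of the condition

Condition (3) holds for all $K$ and $\beta$ when $|\delta|\le1/2$. If $|\delta|<1$, it holds for all $\beta$ as soon as $|\delta|^K\le1-|\delta|$. Thus the large-$K$ statement is true for the exact update $\gamma_2$, as well as for its approximation by $q$.

The condition covers every arm in Examples 0–3 of [1]. Each of those arms has $|\delta|\le1/2$, or $\varepsilon=0$, or $(\delta,K)=(0.63,20)$. It does not cover the illustration in [1] with $\delta=-0.7$, $K=3$ and $\beta=0.99$, where the left side of (3) is about $1.03$.

### B. Related models

The proofs use no ordering of $\rho_0,\rho_1$ and no relation between $\delta$ and $\varepsilon$. They therefore apply to arbitrary transition matrices for the two actions, which is the model of [4]. The hypotheses of [4, Theorem 2] give $|\delta|+|\varepsilon|\le2/3$, so those arms are indexable for every $\beta\in(0,1)$.

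For $K=1$, condition (3) reads $\beta|\delta|<1/2$. This is implied by each of the two conditions of [5] quoted in Section II.

## VI. CONCLUSION

Threshold optimality and indexability of LRBs follow from convexity under the single condition (3), which contains all the cases stated in [1]. The conjecture in [1] that indexability holds for all $\beta\in(0,1)$ and all transition probabilities is not settled here.

## APPENDIX

### A. Proof of Lemma 1

Fix a policy $\phi$. Conditioning on the initial state shows that $V_\phi$ is affine in $\pi$. Its slope is bounded independently of $\phi$, since $|V_\phi|\le\max\{|R_0|,|R_1|,|\eta|\}/(1-\beta)$. Also, $V_\phi$ is affine in $\eta$, with slope in $[0,1/(1-\beta)]$. A finite-valued supremum of affine functions with uniformly bounded slopes is convex and Lipschitz. ∎

### B. Proof of Lemma 2

If $g:[0,1]\to[0,1]$ is affine with slope $a$, then all slopes of $V\circ g$ lie in $aI$. This proves the claim for $V_{NS}$. It also shows that all slopes of
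$$U(\pi):=R(\pi)+\beta V(\gamma(\pi))$$
lie in $I_S$. Here $U$ is the value of playing and discarding that session's feedback.

By (1), (2) and the convexity of $V$, we have $V_S\ge U$. Equality holds at $\pi=0$ and $\pi=1$, where every possible feedback leads to the belief $\gamma(\pi)$. Hence, for $0\le x<y\le1$,
$$U[0,y]\;\le\;V_S[0,y]\;\le\;V_S[x,y]\;\le\;V_S[x,1]\;\le\;U[x,1],$$
where the two middle inequalities hold because $V_S$ is convex. Both ends lie in the interval $I_S$, and so does $V_S[x,y]$. ∎

### C. Proof of Lemma 3

Since $0\in I$, we have $-\Delta\in I_S$ and $0\in I_{NS}$. Since $V=\max\{V_S,V_{NS}\}$, each slope $V[x,y]$ lies between $V_S[x,y]$ and $V_{NS}[x,y]$. Indeed, the action optimal at $y$ gives an upper bound, and the action optimal at $x$ gives a lower bound.

Suppose that $I_S$ and $I_{NS}$ intersect. Their union is then a closed interval containing $0$ and, by Lemma 2, every slope of $V$. So it contains $I$, and comparing lengths gives
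$$|I|\le|I_S|+|I_{NS}|=\beta(|\delta|+|\varepsilon|)\,|I|.$$
By (3), $I=\{0\}$. But then $I_S=\{-\Delta\}$ and $I_{NS}=\{0\}$ do not intersect, a contradiction.

The two intervals are therefore disjoint. As $-\Delta<0$, the interval $I_S$ lies to the left of $I_{NS}$. By Lemma 2, every slope of $D$ is negative. ∎

### D. Proof of Theorem 2

*1) Extreme subsidies.* If $\eta>R_1$, then $V\equiv\eta/(1-\beta)$, so $D(\pi,\eta)=R(\pi)-\eta<0$ and $\mathcal P_\beta(\eta)=[0,1]$. If $\eta\le R_0$, then $R_0\le(1-\beta)V\le R_1$, so
$$D\ge R_0-\eta-\frac{\beta\Delta}{1-\beta}.$$
Thus $\mathcal P_\beta(\eta)=\emptyset$ for all sufficiently negative $\eta$.

*2) Monotonicity.* Suppose that $D(\pi,\eta_1)\le0<D(\pi,\eta_2)$ for some $\pi$ and some $\eta_1<\eta_2$. The function $D(\pi,\cdot)$ is continuous and eventually negative, so it has zeros $\eta'<\eta_2<\eta''$.

Let $\phi$ be the policy that computes beliefs starting from $\pi$, and plays exactly when the current belief is less than $\pi$. The belief updates do not involve the subsidy, so neither does $\phi$. By Lemma 3, $\phi$ always takes a maximizing action in (2), both at $\eta'$ and at $\eta''$.

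The function $V(\pi,\cdot)-V_\phi(\pi,\cdot)$ therefore vanishes at $\eta'$ and $\eta''$. It is nonnegative and convex, so it vanishes at $\eta_2$ as well. Since $\phi$ begins by idling,
$$V(\pi,\eta_2)=V_\phi(\pi,\eta_2)\le V_{NS}(\pi,\eta_2),$$
which contradicts $D(\pi,\eta_2)>0$.

Finally, (3) holds when $\beta<1/2$ because $|\delta|+|\varepsilon|\le2$, and it holds in cases 1)–4) by the proof of Theorem 1. ∎
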